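# A short proof of global convergence of the corrected limited-memory BNS method for uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Vlček and Lukšan proved that their limited-memory BNS method, with difference vectors corrected for conjugacy and a Wolfe line search, converges globally for uniformly convex functions with bounded second derivatives. We give a short self-contained proof under the same assumptions. The bounds on the variable metric matrices are read directly from the BNS formula, without traces, determinants, inverses of these matrices or induction over the BFGS updates. The argument also gives a linear rate of convergence independent of the number of variables. Separately, we shorten the proof of the variational theorem that motivates the corrections.

**Keywords:**
Unconstrained minimization, limited-memory methods, the BNS method, conjugate directions, global convergence

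## 1 Introduction

This paper concerns the method of Vlček and Lukšan [11] for the large scale problem

$$\min f(x):\ x\in\mathcal R^N .$$

It is a variable metric (VM) line search method. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, such a method sets $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-H_kg_k$, the matrix $H_k$ is symmetric positive definite and $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We write $y_k=g_{k+1}-g_k$, $b_k=s_k^Ty_k$ and $\zeta_k=b_k/|y_k|^2$.

The L-BFGS method [4], [8] obtains its matrix from $\zeta I$, $\zeta>0$, by applying the BFGS update

$$H_+=ss^T/b+(I-sy^T/b)\,H\,(I-ys^T/b),\qquad b=s^Ty, \tag{1.2}$$

for at most $m$ recent pairs $(s_i,y_i)$. The BNS method of Byrd, Nocedal and Schnabel [1] uses instead the closed formula

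$$H=SU^{-T}DU^{-1}S^T+\zeta\,(I-YU^{-1}S^T)^T(I-YU^{-1}S^T). \tag{1.3}$$

Here $S$ and $Y$ have the columns $s_i$ and $y_i$ in chronological order, $D=\mathrm{diag}[b_i]$, and $U$ is the upper triangular part of $S^TY$, diagonal included. In [11], which extends [10], each new pair is first corrected by a combination of stored pairs, and (1.3) is applied to the corrected pairs. The main convergence result, [11, Theorem 5.1], says that the gradients tend to zero if $f$ is uniformly convex with bounded second derivatives.

The difficulty is to bound the VM matrices from above and from below. In [11] the corrected vectors are estimated through a product of oblique projections. The matrix (1.3) is then viewed as a sequence of updates (1.2), and the traces and determinants of the inverses are followed along this sequence, as in Liu and Nocedal [4]. This technique is still in use; see [3] for a recent dimension-free version. The shortest alternative known to us uses operator norms, see Gower, Goldfarb and Richtárik [2], Mannel, Aggrawal and Modersitzki [7, Lemma 4.1] and Mannel [6]. It takes two inductions, one for (1.2) and one for the update formula of $H^{-1}$. For the BNS method it also needs the theorem of [1] that identifies (1.3) with repeated updating. A further approach [5] starts from the eigenvalues of a single update.

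We work with (1.3) alone. After the pairs are scaled so that $D=I$, the matrix $U$ is unit triangular and

$$z^THz=|p|^2+\zeta|q|^2,\qquad z=Yp+q,\qquad\text{where } p=U^{-1}S^Tz .$$

Thus $H$ is bounded above because every factor in (1.3) is bounded, and below because $z$ can be recovered from $p$ and $q$. The corrected vectors are estimated by the triangle inequality.

Bounds of this kind are known [7], and a sum of squares is the familiar reason why BFGS matrices are positive definite. Our contribution is the shorter route to the bounds. The closing line search argument is the classical one of Wolfe and Zoutendijk, see [9], and we write it out.

In Section 2 we recall the corrections and reprove their variational property; the convergence proof does not use this section. Section 3 states the algorithm, and Section 4 contains the whole proof of global convergence. The Euclidean, spectral and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Arithmetic is exact throughout.

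## 2 Derivation of the corrections

Let $H$ be symmetric positive definite. Let the matrices $\hat S,\hat Y$ of correction vectors satisfy the quasi-Newton conditions $H\hat Y=\hat S$, and let $A=\hat S^T\hat Y=\hat Y^TH\hat Y$ be nonsingular, hence symmetric positive definite. For given $s,y$ consider the corrected pairs

$$\tilde s=s+\hat S\sigma,\qquad \tilde y=y+\hat Y\eta,\qquad \tilde b=\tilde s^T\tilde y .$$

We call a pair *admissible* if $\hat S^T\tilde y=\hat Y^T\tilde s$. This is necessary if one symmetric matrix is to map $\hat Y$ to $\hat S$ and $\tilde y$ to $\tilde s$. The pair chosen in [11] is

$$s^*=s-\hat SA^{-1}\hat Y^Ts,\qquad y^*=y-\hat YA^{-1}\hat S^Ty, \tag{2.1}$$

for which $\hat S^Ty^*=\hat Y^Ts^*=0$. The next statement is [11, Theorem 2.1], with the spectral norm added in (c).

**Theorem 2.1.** *Let $H,\hat S,\hat Y$ be as above and $b^*=(s^*)^Ty^*>0$. Then $\tilde b>0$ for all admissible pairs. Suppose also that a symmetric positive definite $G$ satisfies $G\hat S=\hat Y$, and $G\tilde s=\tilde y$ for one admissible pair. Let $H_+$ be the update (1.2) of $H$ with $\tilde s,\tilde y$, and put $E=G^{1/2}HG^{1/2}-I$, $E_+=G^{1/2}H_+G^{1/2}-I$. Then, over all admissible pairs,*

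*(a) $G\tilde s=\tilde y$,*

*(b) $\|E_+\|_F^2=\|E\|_F^2-2\,|G^{1/2}(\tilde s-H\tilde y)|^2/\tilde b+(1-\tilde y^TH\tilde y/\tilde b)^2$,*

*(c) the pair (2.1) minimizes both $\|E_+\|_F$ and $\|E_+\|$.*

**Proof.** (i) Every corrected pair has the form $(s^*+\hat Sz,\ y^*+\hat Yz')$, and it is admissible exactly when $Az=Az'$, i.e. $z=z'$. In that case $\tilde b=b^*+z^TAz>0$. Moreover, $G\tilde s-\tilde y=Gs^*-y^*$ does not depend on $z$, which proves (a).

(ii) Multiplying $s,\hat S$ by $G^{1/2}$ and $y,\hat Y$ by $G^{-1/2}$, and replacing $H$ by $G^{1/2}HG^{1/2}$, we may assume $G=I$. Then $\tilde y=\tilde s$, $\hat Y=\hat S$, $E\hat S=0$, and (1.2) becomes

$$E_+=PEP,\qquad P=I-ww^T,\qquad w=\tilde s/|\tilde s| .$$

In an orthonormal basis beginning with $w$, this sets the first row and column of $E$ to zero. Hence $\|E_+\|_F^2=\|E\|_F^2-2|Ew|^2+(w^TEw)^2$, which is (b).

(iii) Let $P_*$ be the matrix $P$ for $\tilde s=s^*$, and let $Q$ be the orthogonal projector whose kernel is the range of $[\hat S,s^*]$. Since $\hat S^Ts^*=0$, the difference $P_*-Q$ projects onto the range of $\hat S$, so $E(P_*-Q)=0$. Since $Q\tilde s=0$, we have $QP=Q$. These identities and their transposes give $P_*EP_*=QEQ=QE_+Q$. Multiplication by $Q$ increases neither norm, and (c) follows. □

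The reduction to $PEP$ is also used in [11]. Part (iii) replaces the invariance lemmas and the auxiliary function employed there. The matrix $QEQ$ is the error of the block BFGS update, studied in [2], [12].

If $f$ is quadratic with positive definite Hessian $G$ and $\hat Y=G\hat S$, then the uncorrected pair is admissible and satisfies $Gs=y$. If, in addition, $[\hat S,s]$ has independent columns, then $b^*=(s^*)^TGs^*>0$, so the theorem applies.

## 3 The algorithm

When $A$ is diagonal, (2.1) is a two-sided Gram–Schmidt step, and the method uses it in this form. Several tests in [11] decide which stored pairs take part. Only three of them matter for convergence, so we allow the others to be arbitrary.

**Algorithm 3.1**

*Data:* Integers $m>1$ and $0\le n\le m-1$, parameters $\varepsilon_1,\varepsilon_2$ as in (1.1), and numbers $0<\delta_1<1<\Delta$.

*Step 0: Initiation.* Choose $x_0$ and set $\tilde H_0=I$, $\mathcal I_{-1}=\emptyset$, $k=0$.

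*Step 1: Line search.* If $g_k=0$, stop. Otherwise set $d_k=-\tilde H_kg_k$, find $t_k>0$ satisfying (1.1), and compute $x_{k+1},s_k,y_k,b_k,\zeta_k$.

*Step 2: Selection.* Set $\underline{\mathcal I}_k=\emptyset$ and $\beta=b_k$. For each $i\in\mathcal I_{k-1}$ with $i\ge k-n$, in decreasing order, compute $\beta'=\beta-(s_k^T\tilde y_i)(\tilde s_i^Ty_k)/\tilde b_i$. If

$$\beta'\ge\delta_1b_k,\qquad|\tilde s_i|\le\Delta|s_i|,\qquad|\tilde y_i|\le\Delta|y_i| \tag{3.1}$$

and no further test rejects $i$, add $i$ to $\underline{\mathcal I}_k$ and set $\beta:=\beta'$.

*Step 3: Correction.* Set $\mathcal I_k=\underline{\mathcal I}_k\cup\{k\}$,

$$\tilde s_k=s_k-\sum_{i\in\underline{\mathcal I}_k}\frac{s_k^T\tilde y_i}{\tilde b_i}\,\tilde s_i,\qquad \tilde y_k=y_k-\sum_{i\in\underline{\mathcal I}_k}\frac{\tilde s_i^Ty_k}{\tilde b_i}\,\tilde y_i \tag{3.2}$$

and $\tilde b_k=\tilde s_k^T\tilde y_k$. If $\tilde b_k<\beta/2$, replace $\tilde b_k$ by $\beta$.

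*Step 4: New matrix.* Define $\tilde H_{k+1}$ by (1.3), using $\zeta_k$ and the quantities $\tilde s_i,\tilde y_i,\tilde b_i$ with $\max(0,k-m+1)\le i\le k$. Set $k:=k+1$ and return to Step 1.

Algorithm 4.2 of [11] is the case in which the further tests are the remaining ones in its Steps 3 and 4. Our $\beta$ is its running value $\tilde b_i^k$, understood as $b_k$ when there is no candidate index. Its other instructions evaluate the same scalar products and the vector $\tilde H_{k+1}g_{k+1}$ economically, without forming the matrix. The choice $n=0$ gives the ordinary BNS method.

## 4 Global convergence

Our assumption is that of [11].

**Assumption 4.1.** *The function $f:\mathcal R^N\to\mathcal R$ is twice differentiable and bounded below, and at every point the eigenvalues of its Hessian lie in $[\underline G,\overline G]$, where $0<\underline G\le\overline G<\infty$.*

The mean value theorem gives $b_k\ge\underline G|s_k|^2$ and $|y_k|\le\overline G|s_k|$. Put $K=\max(1,\overline G^2)/\underline G$. For $s_k\ne0$ we obtain $b_k>0$ and

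$$|s_k|^2\le Kb_k,\qquad|y_k|^2\le Kb_k,\qquad 1/K\le\zeta_k\le K, \tag{4.1}$$

where the last bound uses the Schwarz inequality in the form $\zeta_k\le|s_k|^2/b_k$. We first show that the corrections only enlarge the constant.

**Lemma 4.1.** *Let Assumption 4.1 hold and let Algorithm 3.1 have produced nonzero steps $s_0,\dots,s_k$. Then, with $L=(1+n\Delta^2K/\delta_1)^2K/\delta_1$,*

$$\tilde b_k=\tilde s_k^T\tilde y_k>0,\qquad|\tilde s_k|^2\le L\tilde b_k,\qquad|\tilde y_k|^2\le L\tilde b_k .$$

**Proof.** (i) We show by induction on $k$ that

$$\tilde b_k=\tilde s_k^T\tilde y_k\ge\delta_1b_k,\qquad \tilde s_i^T\tilde y_j=0\quad\text{for distinct } i,j\in\mathcal I_k. \tag{4.2}$$

The orthogonality relations hold within $\underline{\mathcal I}_k$, because this set lies in $\mathcal I_{k-1}$ (and is empty for $k=0$). Hence (3.2) gives $\tilde s_k^T\tilde y_j=\tilde s_j^T\tilde y_k=0$ for $j\in\underline{\mathcal I}_k$, and therefore $\tilde s_k^T\tilde y_k=\tilde s_k^Ty_k=\beta$. Step 2 keeps $\beta\ge\delta_1b_k>0$, so no replacement occurs in Step 3 and (4.2) holds.

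(ii) For $i\in\underline{\mathcal I}_k$, relations (3.1), (4.2) and (4.1) give

$$|\tilde s_i||\tilde y_i|/\tilde b_i\le\Delta^2|s_i||y_i|/(\delta_1b_i)\le\Delta^2K/\delta_1 .$$

By the triangle inequality in (3.2), both $|\tilde s_k|/|s_k|$ and $|\tilde y_k|/|y_k|$ are at most $1+n\Delta^2K/\delta_1$. Finally, $|s_k|^2$ and $|y_k|^2$ are at most $Kb_k\le K\tilde b_k/\delta_1$. □

**Lemma 4.2.** *Let $H$ be formed by (1.3) from a number $\zeta\in[1/L,L]$, $L\ge1$, and any $m$ or fewer pairs with $b_i=s_i^Ty_i>0$, $|s_i|^2\le Lb_i$ and $|y_i|^2\le Lb_i$. Then there is $C\ge1$, depending only on $m$ and $L$, such that*

$$\|H\|\le C,\qquad |z|^2\le C\,z^THz\quad\text{for all } z\in\mathcal R^N. \tag{4.3}$$

**Proof.** Dividing each pair by $\sqrt{b_i}$ replaces $S,Y,U,D$ by $SD^{-1/2}$, $YD^{-1/2}$, $D^{-1/2}UD^{-1/2}$, $I$ and leaves (1.3) unchanged. So let $D=I$. Then $\|S\|^2,\|Y\|^2\le mL$, and $I-U$ is strictly triangular, of order at most $m$, with entries of modulus at most $L$. Thus $U^{-1}=\sum_{j=0}^{m-1}(I-U)^j$ has norm at most $\sum_{j=0}^{m-1}(mL)^j$. Every factor in (1.3), and hence $H$, is now bounded in terms of $m$ and $L$.

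Next put $p=U^{-1}S^Tz$ and $q=z-Yp$. Formula (1.3) says that $z^THz=|p|^2+\zeta|q|^2$. By $z=Yp+q$ and the Schwarz inequality,

$$|z|^2\le\big(\|Y\||p|+|q|\big)^2\le\big(\|Y\|^2+1/\zeta\big)\big(|p|^2+\zeta|q|^2\big)\le(m+1)L\;z^THz .\qquad\square$$

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 3.1, and in particular Algorithm 4.2 of [11], either stops at a point with $g_k=0$ or produces an infinite sequence with $\lim_{k\to\infty}|g_k|=0$.*

**Proof.** (i) Take $L\ge K$ from Lemma 4.1 and the corresponding $C$ from Lemma 4.2. The matrix $\tilde H_0=I$ satisfies (4.3). If $\tilde H_k$ satisfies (4.3) and $g_k\ne0$, then

$$|d_k|\le C|g_k|,\qquad -g_k^Td_k\ge|g_k|^2/C>0. \tag{4.4}$$

A Wolfe stepsize exists along every descent direction of a continuously differentiable function that is bounded below [9, Lemma 3.1]. So a nonzero step $s_k$ is taken, and $\tilde H_{k+1}$ satisfies (4.3) by (4.1) and the two lemmas. Hence (4.4) holds in every iteration with $g_k\neq0$.

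(ii) The second condition in (1.1) and (4.4) give

$$(1-\varepsilon_2)|g_k|^2/C\le y_k^Td_k\le\overline G\,t_k|d_k|^2\le\overline G\,C^2t_k|g_k|^2,$$

so $t_k\ge(1-\varepsilon_2)/(\overline GC^3)$. The first condition then yields

$$f_k-f_{k+1}\ge\gamma|g_k|^2,\qquad\gamma=\varepsilon_1(1-\varepsilon_2)/(\overline GC^4). \tag{4.5}$$

Since $f$ is bounded below, $\sum_k|g_k|^2<\infty$. □

A linear rate follows in the usual way, cf. [4], [6].

**Corollary 4.1.** *Under Assumption 4.1, every step of Algorithm 3.1 satisfies*

$$f_{k+1}-\inf f\le(1-2\underline G\gamma)(f_k-\inf f),$$

*where $\gamma>0$ depends only on $\underline G,\overline G,m,n,\delta_1,\Delta,\varepsilon_1,\varepsilon_2$.*

**Proof.** For all $x$ we have $f(x)\ge f_k+g_k^T(x-x_k)+\underline G|x-x_k|^2/2\ge f_k-|g_k|^2/(2\underline G)$. Thus $|g_k|^2\ge2\underline G(f_k-\inf f)$, which we insert in (4.5). □

## 5 Conclusions

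For uniformly convex functions with bounded second derivatives, global convergence of the corrected BNS method rests on two facts. The safeguards (3.1) keep the scaled pairs bounded, and for bounded scaled pairs the BNS formula displays both an upper and a lower bound on the VM matrix. The empirical selection tests of [11] play no part and can be changed freely.

Unlike the constants in [11], ours do not involve $N$. They grow rapidly with $m$, however, so Corollary 4.1 is a worst-case guarantee and does not explain the numerical efficiency reported there.
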